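\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bF}{\boldsymbol F}
\newcommand{\bP}{\boldsymbol P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title[Selective breakdown in a Skorokhod problem]{Selective breakdown in a supercritical infinite-dimensional Skorokhod problem with Brownian input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the infinite-dimensional Skorokhod problem with reflection operator ${\bf 1}-\bF$ and idiosyncratic Brownian input, where $\bF$ has spectral radius greater than $1$. The kernel of $\bF$ and the volatilities $\sigma_u$, $u\in[0,1]$, are bounded above and away from zero, and the initial states are positive with bounded means. We describe every breakdown that occurs at a finite time $T$; one always occurs when the drifts are nonpositive. The operator restricted to the components at the boundary has spectral radius exactly $1$ at time $T$. The feedback received by type $u$ during $[T-s,T]$ is asymptotic to $\gamma_u\sqrt{2s\log\log(1/s)}$, where $\gamma$ is a Perron eigenfunction of the restricted operator. Type $u$ forms an atom at the boundary if $\gamma_u>\sigma_u$ and forms none if $\gamma_u<\sigma_u$. If $F(u,v)/\sigma_u$ is increasing and bi-Lipschitz in $u$, uniformly in $v$, then both cases occur on intervals of positive length, whatever the initial law. The atoms then vanish continuously at the threshold, and the second-order term of the rate is the borderline one in Kolmogorov's test. It differs from the second-order term for a single type.
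\end{abstract}

\maketitle

\section{Introduction}

In the Skorokhod problem on the orthant, a path $x$ and a nonnegative matrix $F$ are given, and one looks for
\begin{equation}\label{eq:finite}
z(t)=x(t)+(I-F)y(t)\ge0,
\end{equation}
where $y_i$ is nondecreasing and grows only while $z_i=0$. Harrison and Reiman \cite{HR} proved that the problem is well posed when the spectral radius $\rho(F)$ is less than $1$. Clarke, Pang and Wu \cite{CPW1,CPW2} replaced the orthant by the positive cone of $L_1$ and the matrix by a positive integral operator $\bF$. They obtained existence, uniqueness and Lipschitz continuity, again for $\rho(\bF)<1$. The method of \cite{CPW2}, which is the starting point of this paper, is to conjugate $\bF$ by a Perron eigenfunction.

We ask what happens when $\rho(\bF)>1$. Only components at the boundary produce feedback, so a solution continues for as long as the restriction of $\bF$ to those components has spectral radius below $1$. When this fails, there are three natural questions: which components are at the boundary, how much mass they carry, and how fast the feedback has grown. We answer them for Brownian input and kernels bounded above and away from zero.

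The closest earlier work concerns a single type of component, that is, a constant kernel $F\equiv\alpha>1$ with identical inputs. Baker, Hambly and Jettkant \cite[Theorem 1.12]{BHJ} proved that the solution breaks down in finite time, with an atom of mass at least $1/\alpha$ at the boundary. They also characterized the breakdown time of \eqref{eq:finite} with Brownian input through the spectral radius of a restricted matrix. The density in the one-type model solves the cell polarization equation of Calvez, Hawkins, Meunier and Voituriez \cite{CHMV}, who noted that its primitive solves the supercooled Stefan problem. Herrero and Vel\'azquez \cite{HV} derived the blow-up asymptotics of that problem, and the rate $\sqrt{s\log\log(1/s)}$ goes back to their work. Burdzy, Chen and Sylvester \cite{BCS} showed that Brownian motion reflected on a prescribed curve has an atom exactly when the time-reversed curve is an upper function. We use this idea throughout. We claim no novelty for the one-type case.

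With a continuum of types there is a continuum of coupled free boundaries, and it is not known beforehand which of them form atoms. Under Assumption \ref{ass} below, Theorem \ref{thm:main} shows that at any finite breakdown time the restricted operator is exactly critical. All the free boundaries follow one law of the iterated logarithm, with amplitudes given by a Perron eigenfunction $\gamma$ of that operator. Comparing $\gamma_u$ with the volatility $\sigma_u$ decides whether type $u$ forms an atom, except in case of equality.

Theorem \ref{thm:graded} concerns graded systems, in which the ratio of kernel to volatility increases in a bi-Lipschitz way with the type. It shows that the breakdown is then always partial: a nontrivial interval of types forms no atom, although every type receives feedback from every other. Moreover, the squared rate is proportional to
\[
s\big(2\log\log(1/s)+(a+o(1))\log\log\log(1/s)\big)
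\]
with $a=3$. By Kolmogorov's test \cite[\S1.8]{IM}, this is the value that separates upper from lower functions. For a single type, $a=5$. Theorem \ref{thm:finite} gives the value of $a$ for any finite number of types.

The proof diagonalizes the restricted operator at the breakdown time, with both of its Perron eigenfunctions. The left eigenfunction gives an exact balance between the regulators and the feedback. The right eigenfunction turns the operator into a Markov kernel, which lets us compare the solution with a self-similar one. Together they express the rate through the excess of the boundary mass over its terminal value. The remaining problem is a discrete recursion for the loss of this excess, and both the threshold and the value of $a$ are read off from it.

Equations of this kind arise as mean-field limits of reflected Brownian motions and of Jackson networks in heavy traffic \cite{A1,A2,BHJ}. Supercritical feedback appears in the liquidity model of \cite{BHJ} and in cell polarization \cite{CHMV}. In a heterogeneous version of the liquidity model, our results identify the classes of institutions that can be found without reserves when the system fails.

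\subsection{Organization of the paper}
Section \ref{sec:model} contains the model and the theorems. Section \ref{sec:eig} treats eigenfunctions and constructs the solution. Section \ref{sec:crit} proves criticality, and Section \ref{sec:rate} relates the rate to the excess mass. Section \ref{sec:select} derives and analyzes the discrete recursion. Appendix \ref{app} proves the statements on the terminal law and on continuation.

\subsection{Definitions and Notation}
Let $\cB$ be the space of bounded Borel functions on $[0,1]$, with supremum norm $\|\cdot\|$. We write $\av f=\int_0^1f_u\,du$ and $\|f\|_1=\av{|f|}$. Products of functions are pointwise.

{\it Operators.} We set $(\bF f)_u=\int_0^1F(u,v)f_v\,dv$, and $\bF^T$ has kernel $F(v,u)$. For Borel $p:[0,1]\to[0,1]$, let $\bF_pf=\bF(pf)$. For a bounded kernel, the spectral radius $\rho(\bF_p)$ is the same on $L_1$ and on $\cB$.

{\it Asymptotics.} The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\varphi_s(x)=s^{-1/2}\varphi(x/\sqrt s)$. We write $\log_2=\log\log$ and $\log_3=\log\log\log$. The letters $C$ and $\kappa$ denote positive constants, large and small respectively, which may change from line to line. They may depend on the data, but not on the type $u$ or on time. The same holds for the constants implicit in $O(\cdot)$ and $\asymp$.

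\section{The supercritical Skorokhod problem and its breakdown}\label{sec:model}

Let $W$ be a standard Brownian motion on $(\Omega,\mathcal F,\PP)$. The free process of type $u\in[0,1]$ is
\[
X_u(t)=\xi_u+b_ut+\sigma_uW(t).
\]
The system is
\begin{gather}
Z_u(t)=X_u(t)+Y_u(t)-(\bF\ell(t))_u\ge0,\qquad \ell_u(t)=\E Y_u(t),\label{eq:s1}\\
dY_u(t)\ge0,\qquad Y_u(0)=0,\label{eq:s2}\\
Z_u(t)\,dY_u(t)=0.\label{eq:s3}
\end{gather}
This is the Skorokhod problem of \cite{CPW1,CPW2} on $L_1([0,1]\times\Omega)$, with a kernel that does not depend on $\omega$. A component is a pair $(u,\omega)$, so each component has its own Brownian path. For a \emph{solution} we require that $Y_u$ has continuous paths and that $\ell$ is continuous with values in $\cB$.

\begin{assumption}\label{ass}
The kernel $F$ is Borel, $0<\inf F\le\sup F<\infty$, and $\rho(\bF)>1$. The functions $b$ and $\sigma$ belong to $\cB$, and $\inf\sigma>0$. The variables $\xi_u>0$ are jointly measurable and independent of $W$, and $\sup_u\E\xi_u<\infty$.
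\end{assumption}

Put $p_u(t)=\PP(Z_u(t)=0)$. Then $\bF_{p(t)}$ describes the feedback produced by the components at the boundary. The first theorem is the counterpart of \cite[Theorem 1.12]{BHJ} and serves to define the breakdown time.

\begin{theorem}\label{thm:exist}
Under Assumption \ref{ass}, there is $T\in(0,\infty]$ with the following properties. The system has a unique solution on $[0,T)$, and $\rho(\bF_{p(t)})<1$ for $t<T$. If $T<\infty$, the solution extends continuously to $[0,T]$ and $\rho(\bF_{p(T)})\ge1$. If $b\le0$, then $T<\infty$.
\end{theorem}

When $T<\infty$, define the \textbf{terminal atoms} and the \textbf{remaining feedback} by
\[
m_u=\PP(Z_u(T)=0),\qquad G(s)=\bF\big(\ell(T)-\ell(T-s)\big).
\]

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds and $T<\infty$.
\begin{enumerate}
\item[(i)] $\rho(\bF_m)=1$.
\item[(ii)] There is $\gamma\in\cB$ with $\inf\gamma>0$ and $\bF_m\gamma=\gamma$ such that, uniformly in $u$,
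\[
G_u(s)\sim\gamma_u\sqrt{2s\log_2(1/s)}\qquad(s\downarrow0).
\]
\item[(iii)] The number $1$ lies in the essential range of $\gamma/\sigma$. If $\gamma_u>\sigma_u$ then $m_u>0$, and if $\gamma_u<\sigma_u$ then $m_u=0$.
\item[(iv)] With $\delta\in\cB$ a positive solution of $\bF^T(m\delta)=\delta$,
\[
\int_0^1\delta_u\gamma_u\,\PP(0<Z_u(T)<x)\,du\sim\frac{\av{\delta m\sigma^2/\gamma}}{2\log_2(1/x)}\qquad(x\downarrow0).
\]
\item[(v)] The solution has no extension beyond $T$, continuous or not, that satisfies \eqref{eq:s1}--\eqref{eq:s2} with $\ell(t)\in L_1$.
\end{enumerate}
\end{theorem}

Call the system \textbf{graded} if, for all $u<u'$ and all $v$,
\begin{equation}\label{eq:graded}
\kappa(u'-u)\le\frac{F(u',v)}{\sigma_{u'}}-\frac{F(u,v)}{\sigma_u}\le C(u'-u).
\end{equation}
Two examples are $F(u,v)=1+u$ with $\sigma\equiv1$, and $F\equiv\alpha>1$ with $\sigma_u=2-u$.

\begin{theorem}\label{thm:graded}
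Suppose that Assumption \ref{ass} and \eqref{eq:graded} hold and $T<\infty$. Then there is $u_*\in(0,1)$ such that
\[
m_u=0\ \text{ for }u\le u_*,\qquad m_u>0\ \text{ for }u>u_*,\qquad \lim_{u\downarrow u_*}m_u=0.
\]
Moreover $\gamma_{u_*}=\sigma_{u_*}$ and, uniformly in $u$ as $s\downarrow0$,
\[
\frac{G_u(s)^2}{\gamma_u^2\,s}=2\log_2(1/s)+(3+o(1))\log_3(1/s).
\]
\end{theorem}

\begin{theorem}\label{thm:finite}
Suppose that Assumption \ref{ass} holds and $T<\infty$, and that $F(u,\cdot)$ and $\sigma_u$ are constant in $u$ on each interval of a finite partition of $[0,1]$. On the set $\{\gamma=\sigma\}$, either $m>0$ everywhere or $m=0$ everywhere. Put $a=5$ in the first case and $a=3$ in the second. Then, uniformly in $u$ as $s\downarrow0$,
\[
\frac{G_u(s)^2}{\gamma_u^2\,s}=2\log_2(1/s)+a\log_3(1/s)+O(1).
\]
\end{theorem}

\begin{remark}
For a single type, Theorem \ref{thm:main} gives $m=1/\alpha$ and $\gamma=\sigma$, so $a=5$. We do not decide whether the case $a=3$ of Theorem \ref{thm:finite} occurs. We also give no formula for $T$ or $u_*$ in terms of the initial law.
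\end{remark}

\section{Eigenfunctions of $\bF_p$ and Proof of Theorem \ref{thm:exist}}\label{sec:eig}

\begin{lemma}\label{lem:perron}
Let $\av p>0$ and $\rho=\rho(\bF_p)$. There are $c,\delta\in\cB$, bounded below by a positive constant and unique up to scaling, such that
\[
\bF(pc)=\rho c,\qquad \bF^T(p\delta)=\rho\delta.
\]
Normalize them by $\av{\delta pc}=1$. If $f\in\cB$ and $\av{\delta pf}=0$, then exactly one $\chi\in\cB$ satisfies $\chi-\rho^{-1}\bF_p\chi=f$ and $\av{\delta p\chi}=0$. It obeys $\|\chi\|\le C\|f\|$, with $C$ depending on $F$ and $p$.
\end{lemma}

\begin{proof}
By the Jentzsch--Birkhoff theorem \cite{Bi}, a kernel on a finite measure space that is bounded above and away from zero has a positive eigenfunction, unique up to scaling. Apply this to $F$ and its transpose, with the measure $p_v\,dv$. The eigenfunctions are bounded above and below because the kernel is. Their eigenvalues agree because $\av{\delta p\,\bF(pc)}=\av{pc\,\bF^T(p\delta)}$, and they equal $\rho$ because $c\asymp1$.

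The operator $\bP f=\bF(pcf)/(\rho c)$ is Markov, with invariant density $\delta pc$. Its kernel is at least $\kappa p_v$, so it contracts oscillations by a factor less than $1$. Hence $\chi=c\sum_{n\ge0}\bP^n(f/c)$ is the unique solution, and it satisfies the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Suppose that a solution is given on $[0,t_0]$ and $\rho(\bF_{p(t_0)})<1$. This holds for $t_0=0$, where $p=0$. Put $\widehat X_u(t)=Z_u(t_0)+X_u(t)-X_u(t_0)$. By the one-dimensional Skorokhod lemma, any continuation satisfies
\begin{equation}\label{eq:restart}
Y_u(t)-Y_u(t_0)=\sup_{t_0\le r\le t}[H_u(r)-\widehat X_u(r)]^+,\qquad H(r)=\bF(\ell(r)-\ell(t_0)).
\end{equation}
Continuations therefore correspond to fixed points of
\[
\pi(H)(t)=\bF\,\E\sup_{t_0\le r\le t}[H(r)-\widehat X(r)]^+
\]
among continuous $\cB$-valued paths with $H(t_0)=0$.

Let $f=\sum_{n\ge0}\bF_{p(t_0)}^n1$, so that $\bF_{p(t_0)}f=f-1$. As $\eta\downarrow0$, the probabilities $p^\eta_u=\PP(\min_{[t_0,t_0+\eta]}\widehat X_u\le\eta)$ decrease to $p_u(t_0)$. We can thus fix $\eta$ with $\bF_{p^\eta}f\le f-\frac12$, and in particular $\rho(\bF_{p^\eta})<1$. If $|H|\le\eta$, the supremum in \eqref{eq:restart} vanishes up to time $t_0+\eta$ outside the event defining $p_u^\eta$. So $\pi$ is a strict contraction, in the norm $\sup_{u,t}|H_u(t)|/f_u$, on the ball of radius $\eta/\|f\|$. On a short interval $\pi(0)$ is small, so the ball is invariant. Every continuation stays in the ball for a short time. Hence there is a unique local continuation, and it has $p(t)\le p^\eta$.

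Let $T$ be the supremum of the times up to which a solution exists with $\rho(\bF_{p(\cdot)})<1$ throughout. Take $\delta^0$ from Lemma \ref{lem:perron} with $p\equiv1$. For $t<T$,
\begin{equation}\label{eq:apriori}
0\le\av{\delta^0\,\E Z(t)}=\av{\delta^0(\E\xi+bt)}-(\rho(\bF)-1)\av{\delta^0\ell(t)}.
\end{equation}
If $T<\infty$, the increasing family $\ell(t)$ therefore converges in $L_1$ as $t\uparrow T$. Then $\bF\ell(t)$ converges in $\cB$, and \eqref{eq:restart} extends the solution to $[0,T]$. The local step forces $\rho(\bF_{p(T)})\ge1$. If $b\le0$ and $T=\infty$, then $\ell_u(t)\ge\E[-\xi_u-\sigma_uW(t)]^+\to\infty$, contrary to \eqref{eq:apriori}.
\end{proof}

\section{Time Reversal and Criticality}\label{sec:crit}

From now on $T<\infty$. Dividing \eqref{eq:s1} by $\sigma_u$ replaces the kernel by $F(u,v)\sigma_v/\sigma_u$, and $G,\gamma,\delta$ by $G/\sigma,\gamma/\sigma,\sigma\delta$. This preserves all hypotheses and conclusions. (In Theorem \ref{thm:main}(iv), the level $x$ changes by a bounded factor, which does not affect the asymptotics.) We therefore assume $\sigma\equiv1$.

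Let $c$, $\delta$ and $\bP$ be as in Lemma \ref{lem:perron} and its proof, with $p=m$. For $0<s\le T$ put
\[
k(s)=\ell(T)-\ell(T-s),\quad \lambda(s)=\av{\delta k(s)},\quad \theta(s)=\frac{\lambda(s)}{\sqrt s},\quad g_u(s)=G_u(s)-b_us.
\]
By \eqref{eq:restart}, each $k_u$ is strictly increasing. Since $G=\bF k$, we have $dG_u\asymp d\lambda$ as measures. Define the reversed Brownian motion $B(s)=W(T)-W(T-s)$, and
\begin{gather*}
U_u(s)=g_u(s)-B(s)-Z_u(T-s),\qquad M_u(s)=\PP(U_u(s)>0),\\
\eps_u(s)=M_u(s)-m_u,\qquad \cE(s)=\av{\delta c\,\eps(s)}.
\end{gather*}
We call $\cE$ the \textbf{excess mass}. The variable $Z_u(T-s)$ is independent of $B|_{[0,s]}$. Hence $U_u(s)$ has a density bounded by $(2\pi s)^{-1/2}$.

\begin{lemma}\label{lem:flux}
For $0\le r\le s\le T$,
\begin{equation}\label{eq:min}
U_u(r)=U_u(s)\wedge\min_{q\in[r,s]}\big(g_u(q)-B(q)\big).
\end{equation}
For $0<r\le s\le T$ and $y\in\mathbb R$,
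\begin{equation}\label{eq:flux}
\PP(U_u(s)>y)-\PP(U_u(r)>y)=\int_r^s\varphi_q(g_u(q)-y)\,dk_u(q).
\end{equation}
Furthermore $\eps_u(s)=\int_0^s\varphi_q(g_u(q))\,dk_u(q)$, and $\theta(s)\to\infty$ as $s\downarrow0$.
\end{lemma}

\begin{proof}
By \eqref{eq:s1}, $U_u(s)=Y_u(T)-Y_u(T-s)-Z_u(T)$. So \eqref{eq:min} is \eqref{eq:restart} with $t_0=T-s$.

The process $\widetilde Z(t)=Z_u(t)-g_u(T-t)$ satisfies $d\widetilde Z=dW+dY_u$, and $\widetilde Z(t)=-g_u(T-t)$ on the support of $dY_u$. Apply It\^o's formula to $\Phi\big((-\widetilde Z(t)-y)/\sqrt{T-t}\big)$, whose mean is $\PP(U_u(T-t)>y)$. The $dt$ terms cancel, and taking expectations gives \eqref{eq:flux}.

As $r\downarrow0$, the events $\{U_u(r)\ge0\}$ decrease to $\{U_u(0)\ge0\}=\{Z_u(T)=0\}$. So $M_u(r)\downarrow m_u$, which gives the formula for $\eps_u$.

Finally, choose $u$ with $m_u>0$. By \eqref{eq:min}, $B\le g_u$ on $[0,T]$ with positive probability. By Blumenthal's law, almost surely $B\le g_u$ near $0$. Thus $\Phi(g_u(s)/\sqrt s)\to1$, and so $\theta\to\infty$.
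\end{proof}

All estimates below are for small $s$. In particular, $g_u(s)\asymp\lambda(s)$ and $g_u(s)\ge\sqrt s$. For $\eta\in(0,1)$ let
\[
\Gamma_u(s)=\PP\big(0<U_u(s)\le(1-\eta)G_u(s)\big).
\]

\begin{lemma}\label{lem:mom}
With the index $u$ omitted,
\begin{gather}
0\le k(s)-\E U(s)^+=\int_0^s\big(1-\Phi(g(q)/\sqrt q)\big)\,dk(q)\le\sqrt s\,\eps(s),\label{eq:m1}\\
\E(U(s)^+)^2\le2\int_0^sg\,dk+2s\,\eps(s),\label{eq:m2}\\
k(s)\le M(s)\big(g(s)+2\sqrt s\,\varphi(g(s)/\sqrt s)\big)+\sqrt s\,\eps(s)\le CM(s)\lambda(s).\label{eq:kup}
\end{gather}
For each $\eta$ and each sufficiently small $s_1$, there is $C$ such that for $s\le s_1$,
\begin{equation}\label{eq:gap}
\Gamma_u(s)\le C\lambda(s)\Big(1+\int_s^{s_1}\lambda^{-2}\theta^{-4}\,dk_u\Big).
\end{equation}
\end{lemma}

\begin{proof}
For $y>0$, letting $r\downarrow0$ in \eqref{eq:flux} gives $\PP(U(s)>y)=\int_0^s\varphi_q(g(q)-y)\,dk(q)$. Integrate this against $dy$ and $2y\,dy$. Since $1-\Phi(x)\le\varphi(x)$ for $x\ge1$, and $\int_0^\infty y\varphi_q(g-y)\,dy\le g+q\varphi_q(g)$, we obtain \eqref{eq:m1} and \eqref{eq:m2}.

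Given $Z(T-s)$, the variable $U(s)$ is normal with variance $s$ and mean at most $g(s)$. The mean of a normal variable conditioned to be positive increases with its unconditioned mean. Hence $\E[U\mid U>0]\le g+2\sqrt s\,\varphi(g/\sqrt s)$, and \eqref{eq:kup} follows.

With $y=(1-\eta)G(s)$, formula \eqref{eq:flux} gives
\[
\Gamma(s)=\PP(0<U(s_1)\le y)+\int_s^{s_1}\big[\varphi_q(g(q)-y)-\varphi_q(g(q))\big]\,dk(q).
\]
The first term is at most $Cy$. In the second, $g(q)-y\ge\eta G(q)/2$ if $s_1$ is small. For $x\ge\eta G(q)/2$ we have $|\varphi_q'(x)|\le Cx^{-2}(x/\sqrt q)^{-4}\le C\lambda(q)^{-2}\theta(q)^{-4}$. This proves \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Since $\theta\to\infty$, \eqref{eq:gap} gives $\av{\Gamma(s)}\to0$ for each $\eta$. Also $\av{\eps(s)}\to0$. Combine \eqref{eq:kup} with the lower bound $k\ge\E U^+\ge(1-\eta)G(m-\Gamma)$. As $\eta$ is arbitrary, $\|k-mG\|_1=o(\lambda)$. But
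\[
\av{\delta(mG-k)}=\av{\delta m\,\bF k}-\lambda=(\rho(\bF_m)-1)\lambda,
\]
so $\rho(\bF_m)=1$.
\end{proof}

The defect $D=mG-k$ therefore satisfies the exact identity
\begin{equation}\label{eq:balance}
\av{\delta D(s)}=0.
\end{equation}
We use it to show that the excess mass cannot be too small.

\begin{prop}\label{prop:first}
For small $s$ and $0<r\le s$,
\begin{equation}\label{eq:slow}
\theta(s)^{-2}\le C\cE(s),\qquad 0\le\frac1{\cE(r)}-\frac1{\cE(s)}\le C\log\frac{\lambda(s)}{\lambda(r)}.
\end{equation}
Moreover, for fixed $\eta$ and with all functions evaluated at $s$,
\begin{equation}\label{eq:errors}
\av\Gamma\le C\cE^2,\qquad s+\|k-\E U^+\|_1\le C\cE^2\lambda,\qquad \|G-c\lambda\|\le C\cE\lambda.
\end{equation}
\end{prop}

\begin{proof}
By \eqref{eq:kup}, $D_u\ge-C(\eps_u\lambda+s+\sqrt s\,\theta^{-3})$. Together with \eqref{eq:balance}, this gives
\begin{equation}\label{eq:D}
\|D(s)\|_1\le C(\cE\lambda+s+s^2\lambda^{-3}).
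\end{equation}
Consider
\[
Q=\E[(G-U)^2;U>0]=MG^2-2G\,\E U^++\E(U^+)^2.
\]
By the density bound, $\PP(U>0,\ |G-U|>m\sqrt s/2)\ge m/2$. So $Q\ge m^3s/8$. For an upper bound, use \eqref{eq:m1}, \eqref{eq:m2} and the identity $mG^2-2Gk+2\int_0^sG\,dk=2\int_0^sD\,dG$. They give
\[
Q\le2\int_0^sD\,dG+C\eps\lambda^2+Csk.
\]
Integration by parts shows that $\int_0^sq^2\lambda^{-3}\,d\lambda\le\int_0^s\theta^{-2}\,dq=o(s)$. Integrate over $u$, and use \eqref{eq:D} and the monotonicity of $\cE$. The result is $\av{m^3}s/8\le C\cE\lambda^2+o(s)$, which is the first bound in \eqref{eq:slow}. The second follows from
\[
d\cE=\av{\delta c\,\varphi_s(g)\,dk}\le C\theta^{-4}\,\frac{d\lambda}\lambda\le C\cE^2\,\frac{d\lambda}\lambda.
\]

By \eqref{eq:slow}, $\cE\ge\kappa/\log(1/\lambda)$. Thus $\lambda\le C\cE^2$ and $s\le\lambda^2\le C\cE^2\lambda$. Also, for $s\le q\le s_1$,
\[
\theta(q)^{-2}\le C\cE(q)\le C\cE(s)\big(1+\log(\lambda(q)/\lambda(s))\big).
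\]
Inserting this in \eqref{eq:gap} bounds $\av\Gamma$. By \eqref{eq:m1}, $\|k-\E U^+\|_1\le C\int_0^s\theta^{-4}d\lambda\le C\cE^2\lambda$. Finally, $\chi=G-c\lambda$ satisfies $\chi-\bF_m\chi=-\bF D$ and $\av{\delta m\chi}=0$. Lemma \ref{lem:perron} and \eqref{eq:D} give $\|\chi\|\le C\cE\lambda$.
\end{proof}

\section{The Rate in Terms of the Excess Mass}\label{sec:rate}

Put $K=\av{\delta m/c}$. This section proves the following estimate. The bounded error is what makes the second-order terms accessible.

\begin{prop}\label{prop:key}
As $s\downarrow0$, $\ \theta(s)^2=K/\cE(s)+O(1)$.
\end{prop}

Fix a small $s$. In this section $M$, $\eps$ and $\cE$ without an argument are evaluated at $s$. Put
\[
\Lambda=\lambda(s),\qquad h=\cE\Lambda,
\]
and define $r_3<r_2<r_1<s$ by $\lambda(r_j)=2^{-j}\Lambda$. By \eqref{eq:slow}, $s\le Ch\Lambda$, and $\cE(r)\lambda(r)\asymp h$ for $r\in[r_3,s]$. Let
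\[
I_u(r)=\min_{q\in[r,s]}\big(G_u(q)-B(q)\big).
\]
The first lemma says that the history before time $T-s$ matters only through $M$.

\begin{lemma}\label{lem:window}
For $r\in[r_3,r_1]$, we have $\|k(r)-M\,\E I(r)\|_1\le C\cE h$.
\end{lemma}

\begin{proof}
Fix $u$ and omit it. By \eqref{eq:errors}, $1/9\le G(r)/G(s)\le0.6$. Consider the events
\[
A=\{Z(T-s)\le G(s)/4\},\qquad \Omega_1=\Big\{\max_{[0,s]}|B|\le G(s)/20\Big\}.
\]
On $A\cap\Omega_1$ we have $0<I(r)\le0.65\,G(s)\le U(s)$. On $A^c\cap\Omega_1$ we have $U(s)\le0.9\,G(s)$. Take $\eta=0.1$. Then on $\Omega_1$, outside an event of probability $\Gamma(s)$,
\[
1_A=1_{\{U(s)>0\}}\qquad\text{and}\qquad (U(s)\wedge I(r))^+=1_AI(r).
\]
On $\Omega_1$ we also have $|I(r)|\le C\Lambda$. Gaussian tail bounds give
\[
\PP(\Omega_1^c)+\Lambda^{-1}\E[|I(r)|;\Omega_1^c]\le C\theta(s)^{-4}\le C\cE^2.
\]
By \eqref{eq:min}, $|U(r)-U(s)\wedge I(r)|\le Cs$. Since $A$ is independent of $I(r)$, it follows that
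\[
|\E U(r)^+-M\,\E I(r)|\le C\Lambda(\Gamma(s)+\cE^2)+Cs.
\]
Integrate over $u$ and apply \eqref{eq:errors}.
\end{proof}

\begin{lemma}\label{lem:speed}
For $r_3\le r\le q\le s$,
\begin{equation}\label{eq:speed}
\kappa\,\frac{q-r}{h^2}-C\le\frac{\lambda(q)-\lambda(r)}h\le C\,\frac{q-r}{h^2}+C.
\end{equation}
Consequently $s$, $s-r_2$, $r_2$ and $r_2-r_3$ are all comparable to $h\Lambda$.
\end{lemma}

\begin{proof}
Let
\[
z_u(r)=G_u(r)-\E I_u(r)=\E\max_{q\in[r,s]}\big(B(q)-B(r)-G_u(q)+G_u(r)\big).
\]
Integrate the estimate of Lemma \ref{lem:window} against $\delta$, and use \eqref{eq:balance}. For $r\in[r_3,r_1]$ this gives
\begin{equation}\label{eq:z}
\av{\delta Mz(r)}=\av{\delta\eps\,G(r)}+O(\cE h)\asymp h.
\end{equation}

For $0\le t\le s-r_2$, we have $z_u(r_2)\ge\sqrt{t/2\pi}-C(\lambda(r_2+t)-\lambda(r_2))$. By \eqref{eq:z}, there is therefore $C_0$ such that $\lambda$ increases by at least $h$ on $[r_2,r_2+C_0h^2]$. (This is trivial if the interval reaches $s$.) Every small $r$ is the point $r_2$ for some choice of $s$, and the corresponding $h$ is comparable to $\cE(r)\lambda(r)$. Chaining these intervals proves the lower bound in \eqref{eq:speed}.

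For the upper bound, fix a large $N$. Suppose that $\lambda(r')-\lambda(r_2)=Nh$ for some $r'\le r_2+h^2$. For small $s$ we have $r'\le r_1$. Let $r^*$ minimize $\lambda(q)-Nq/(2h)$ on $[r_2,r']$. Then $\lambda(r')-\lambda(r^*)\ge Nh/2$. So, for $r^*+h^2t\le s$,
\[
\frac{\lambda(r^*+h^2t)-\lambda(r^*)}h\ge
\begin{cases}Nt/2,&t\le1,\\ N/2+\kappa t-C,&t\ge1.\end{cases}
\]
Recall that $\sup_{t\ge0}(B(t)-vt)$ is exponential with mean $1/(2v)$. Brownian scaling and $dG_u\asymp d\lambda$ now give $z_u(r^*)\le Ch/N$ for all $u$. For large $N$ this contradicts \eqref{eq:z}. Hence $\lambda$ increases by at most $Nh$ on $[r_2,r_2+h^2]$, and chaining proves the upper bound. The last assertion follows from the upper bound and $s\le Ch\Lambda$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
\emph{Step 1: a self-similar approximate solution.} Let
\[
V=K/\cE,\qquad \psi(q)=\sqrt{\lambda(r_2)^2+V(q-r_2)},\qquad r'=(1-\kappa_1)r_2.
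\]
By Lemma \ref{lem:speed}, if the constant $\kappa_1$ is small then $r'\ge r_3$ and $\psi\asymp\Lambda$ on $[r',s]$. The constants in Steps 1 and 2 do not depend on $\kappa_1$.

Lemma \ref{lem:perron} provides $\chi$ with $\|\chi\|\le C$ and
\[
\chi-\bF_m\chi=\bF(\eps c)/\cE-\bF(m/c)/K,
\]
because each term on the right has integral $1$ against $\delta m$. Put $\widehat c=c+\cE\chi$. Since $\|\eps\|_1\le C\cE$,
\begin{equation}\label{eq:corr}
\bF\Big(M\Big(\widehat c-\frac1{V\widehat c}\Big)\Big)=c+\cE\,\bF_m\chi+\bF(\eps c)-\frac\cE K\bF(m/c)+O(\cE^2)=\widehat c+O(\cE^2).
\end{equation}

For $r\in[r',r_2]$, let $I^*_u(r)=\min_{[r,s]}(\widehat c_u\psi-B)$. Scaling by the length $l=\psi(r)/V\asymp h$ gives
\[
\widehat c_u\psi(r)-\E I_u^*(r)=l\,\E\max_{t\le t^*}\big(B(t)-\widehat c_uf(t)\big),\qquad f(t)=V\big(\sqrt{1+t/V}-1\big),
\]
where $t^*=(s-r)/l^2\asymp V$. On $[0,t^*]$ we have $f(t)\ge\kappa t$ and $0\le t/2-f(t)\le t^2/V$. This maximum, and the maximum of $B(t)-\widehat c_ut/2$ over $t\ge0$, are both attained before the last time at which $B(t)\ge\kappa t$. That time has an exponential tail. So the two expected maxima differ by $O(1/V)$, and the second equals $1/\widehat c_u$. Thus
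\[
\E I^*(r)=\psi(r)\Big(\widehat c-\frac1{V\widehat c}\Big)+O(\cE h).
\]
Together with \eqref{eq:corr} and Lemma \ref{lem:window}, this gives, in the norm of $\cB$,
\begin{equation}\label{eq:diff}
G(r)-\widehat c\,\psi(r)=\bF\big(M\,\E[I(r)-I^*(r)]\big)+O(\cE h),\qquad r\in[r',r_2].
\end{equation}

\emph{Step 2: comparison.} Put
\[
\Delta_u(q)=\frac{G_u(q)-\widehat c_u\psi(q)}{c_uh},\qquad \bar\Delta=\sup_u\sup_{q\in[r',r_2]}|\Delta_u(q)|.
\]
Since $\psi(r_2)=\lambda(r_2)$ and $\psi'\asymp1/h$, \eqref{eq:errors} and \eqref{eq:speed} give
\begin{equation}\label{eq:bdry}
|\Delta_u(q)|\le C\big(1+(q-r_2)/h^2\big),\qquad q\in[r_2,s].
\end{equation}
Let $q_v^-$ and $q_v^+$ be the first minimizers in the definitions of $I_v(r)$ and $I^*_v(r)$, respectively. Then
\[
c_vh\,\Delta_v(q_v^-)\le I_v(r)-I_v^*(r)\le c_vh\,\Delta_v(q_v^+).
\]
Both $G_v$ and $\widehat c_v\psi$ satisfy bounds of the form \eqref{eq:speed}. By the lower bound, the variables $(q^\pm_v-r)/h^2$ have uniformly exponential tails. By the upper bound, they exceed $1$ with probability at least $\kappa$. Indeed, this happens whenever $B(r+2h^2)>\max_{[r,r+h^2]}B+Ch$.

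In particular $\E|\Delta_v(q_v^\pm)|\le\bar\Delta+C$. Replacing $M$ by $m$ in \eqref{eq:diff} therefore costs at most $C\cE h(1+\bar\Delta)$. Writing $P(u,dv)$ for the Markov kernel of $\bP$, we obtain
\begin{equation}\label{eq:chain}
\pm\Big(\Delta_u(r)-\int P(u,dv)\,\E\Delta_v(q_v^\pm)\Big)\le C\cE(1+\bar\Delta).
\end{equation}

For each sign, run the Markov chain $(u,r)\mapsto(v,q_v^\pm)$, with a new Brownian motion at each step, until its second coordinate exceeds $r_2$. This coordinate never decreases, and at each step it advances by more than $h^2$ with probability at least $\kappa$. So the expected number of visits to any interval of length $h^2$ is at most $C$. It follows that the expected number of steps is at most
\[
C\big(1+(r_2-r')/h^2\big)\le C(1+\kappa_1/\cE).
\]
Summing over the interval from which the last step starts shows also that the expected overshoot of $r_2$ is at most $Ch^2\sum_{j\ge0}e^{-\kappa j}\le Ch^2$. Optional stopping in \eqref{eq:chain}, with \eqref{eq:bdry} at the final step, gives
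\[
\bar\Delta\le C+C(\cE+\kappa_1)(1+\bar\Delta).
\]
Now fix $\kappa_1$ small. Then $\bar\Delta\le C$ for all small $s$.

\emph{Step 3: summation.} By Step 2 and \eqref{eq:errors}, $\lambda(r')=\psi(r')+O(h)$. We also have $h\Lambda\asymp r_2$, and $V=K/\cE(r_2)+O(1)$ by \eqref{eq:slow}. Since $r_2$ is an arbitrary small number,
\[
\lambda(r)^2-\lambda((1-\kappa_1)r)^2=\kappa_1r\,K/\cE(r)+O(r)\qquad(r\downarrow0).
\]
Sum this over the points $(1-\kappa_1)^jr$, $j\ge0$. Because $r'\ge r_3$, the function $\lambda$ at most halves from one point to the next. So $1/\cE((1-\kappa_1)^jr)=1/\cE(r)+O(j)$ by \eqref{eq:slow}. The sum is $\lambda(r)^2=Kr/\cE(r)+O(r)$.
\end{proof}

\section{Selection of the Threshold}\label{sec:select}

\subsection{A discrete recursion}
Let $w(s)=K/(2\cE(s))$. This function is continuous, and increases strictly to infinity as $s\downarrow0$. Proposition \ref{prop:key} and \eqref{eq:errors} give
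\begin{equation}\label{eq:w}
\frac{G_u(s)^2}s=2c_u^2w(s)+O(1),\qquad \varphi_s(g_u(s))\asymp\frac{e^{-c_u^2w(s)}}{\sqrt s},\qquad \lambda(s)\asymp\sqrt{s\,w(s)}.
\end{equation}
By \eqref{eq:slow}, we also have
\begin{equation}\label{eq:wslow}
0\le w(r)-w(s)\le C(1+\log(s/r)),\qquad r\le s.
\end{equation}
For large integers $n$, define $s_n$ by $w(s_n)=n$, and put
\[
\tau_n=\log(1/s_n),\qquad \nu_n=\sqrt n\,(\tau_{n+1}-\tau_n),\qquad \mu_u(n)=M_u(s_n).
\]
Thus $\mu_u(n)\downarrow m_u$.

\begin{lemma}\label{lem:rec}
There is $n_0$ such that $\inf_u\mu_u(n_0)>0$ and, for $n\ge n_0$ and all $u$,
\begin{gather}
\log\frac{\mu_u(n)}{\mu_u(n+1)}\asymp\nu_ne^{-c_u^2n},\label{eq:hazard}\\
\av{\mu(n)-\mu(n+1)}\asymp\int_0^1\mu_u(n)\big(1\wedge\nu_ne^{-c_u^2n}\big)\,du\asymp n^{-2}.\label{eq:loss}
\end{gather}
\end{lemma}

\begin{proof}
For each fixed $s>0$ we have $\inf_uM_u(s)>0$, because $\sup_u\E Z_u(T-s)<\infty$. For fixed $J>1$, formulas \eqref{eq:flux}, \eqref{eq:w} and \eqref{eq:wslow} give
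\begin{equation}\label{eq:block}
M_u(s)-M_u(s/J)\asymp s^{-1/2}e^{-c_u^2w(s)}\big(k_u(s)-k_u(s/J)\big),
\end{equation}
with constants depending on $J$. By \eqref{eq:kup}, it follows that $M_u(s/2)/M_u(s)\to1$ uniformly. Hence $M_u(2s)\le2^{1/4}M_u(s)$ for small $s$, and $M_u(s)\ge\kappa s^{1/4}$.

Take $\eta=1/2$ in \eqref{eq:gap}, and split the integral at the points $2^js$. By \eqref{eq:kup}, \eqref{eq:w} and \eqref{eq:wslow},
\[
\Gamma_u(s)\le C\lambda(s)+C\,\frac{M_u(s)}{w(s)^2}\sum_{j\ge0}2^{-j/4}(1+j)^{5/2}.
\]
This is $o(M_u(s))$ uniformly in $u$. So $k_u\ge\frac12G_u(M_u-\Gamma_u)\ge\kappa M_u\lambda$, and therefore $k_u\asymp M_u\lambda$. We can now fix $J$ so large that $k_u(s/J)\le k_u(s)/2$ for all $u$ and all small $s$. Then \eqref{eq:block} becomes
\[
\log\frac{M_u(s)}{M_u(s/J)}\asymp\sqrt{w(s)}\,e^{-c_u^2w(s)}.
\]
In particular $\cE(s)-\cE(s/J)\le e^{-\kappa w(s)}$, whereas
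\[
\cE(s_n)-\cE(s_{n+1})=\frac K{2n(n+1)}.
\]
So $\tau_{n+1}-\tau_n\to\infty$. Summing over consecutive blocks $[s/J,s]$ that cover $[s_{n+1},s_n]$ proves \eqref{eq:hazard}. The last display and \eqref{eq:hazard} give \eqref{eq:loss}.
\end{proof}

Mass must be lost at every step of the recursion, and a type that has been emptied cannot supply it. The next lemma deduces that the front between emptied and unaffected types is almost monotone.

\begin{lemma}\label{lem:limit}
The sequence $y_n=n^{-1}\log\nu_n$ converges to a point $y_*$ in the essential range of $c^2$.
\end{lemma}

\begin{proof}
Let $n$ be large and $n<n'\le2n$. By \eqref{eq:hazard}, types with $c_u^2\le y_n-(\log n)/n$ have $\mu_u(n')\le e^{-\kappa n}$. Types with $c_u^2\ge y_{n'}+3(\log n')/n'$ contribute at most $(n')^{-3}$ to the integral in \eqref{eq:loss} at step $n'$. That integral is of order $n^{-2}$. Hence there is a set of types of positive measure on which
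\begin{equation}\label{eq:front}
y_n-\frac{\log n}n<c_u^2<y_{n'}+\frac{3\log n'}{n'}.
\end{equation}
So $(y_n)$ is bounded, and $y_{n'}\ge y_n-4(\log n)/n$ for $n<n'\le2n$. Summing over dyadic ranges gives $y_{n'}\ge y_n-C(\log n)/n$ for all $n'>n$. Therefore $y_n$ converges, and \eqref{eq:front} locates the limit.
\end{proof}

For the rest of the paper put
\[
\gamma=\frac c{\sqrt{y_*}},\qquad x_u=c_u^2-y_*,\qquad \beta_n=\nu_ne^{-y_*n},\qquad S_n(x)=\sum_{n_0\le i<n}\beta_ie^{-ix}.
\]
Then $\beta_n=e^{o(n)}$, and $x_u$ has the sign of $\gamma_u-1$. By \eqref{eq:hazard},
\begin{equation}\label{eq:muS}
\kappa e^{-CS_n(x_u)}\le\mu_u(n)\le e^{-\kappa S_n(x_u)}.
\end{equation}
By \eqref{eq:w} and the definition of $\nu_n$,
\begin{equation}\label{eq:read}
\frac{G_u(s)^2}{\gamma_u^2\,s}=2y_*n+O(1)\quad\text{for }s\in[s_{n+1},s_n],\qquad \tau_{n+1}-\tau_n=\frac{\beta_n}{\sqrt n}\,e^{y_*n}.
\end{equation}

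\begin{proof}[Proof of Theorem \ref{thm:main}(ii) and (iii)]
Since $y_*>0$ and $\beta_n=e^{o(n)}$, \eqref{eq:read} gives $\log\tau_n\sim y_*n$. This proves (ii). By \eqref{eq:muS}, $m_u>0$ if and only if $S_\infty(x_u)<\infty$. The series converges for $x_u>0$ and diverges for $x_u<0$. Together with Lemma \ref{lem:limit}, this proves (iii).
\end{proof}

\subsection{The second-order term}
Suppose that $\beta_n\asymp n^{-\zeta}$. Then \eqref{eq:read} gives $\log\tau_n=y_*n-(\zeta+\frac12)\log n+O(1)$, and hence
\begin{equation}\label{eq:second}
\frac{G_u(s)^2}{\gamma_u^2\,s}=2\log_2(1/s)+(2\zeta+1)\log_3(1/s)+O(1).
\end{equation}
If only $\beta_n=n^{-\zeta+o(1)}$, the same formula holds with error $o(\log_3(1/s))$. It remains to find $\zeta$.

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Here $x_u$ takes finitely many values, and $\{x_u=0\}$ has positive measure. On this set $m>0$ if $\sum\beta_n<\infty$, and $m=0$ otherwise. Since $\beta_n=e^{o(n)}$, the other types contribute $O(e^{-\kappa n})$ to \eqref{eq:loss}. So $\bar\mu(n)=\int_{\{x_u=0\}}\mu_u(n)\,du$ satisfies
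\[
\bar\mu(n)-\bar\mu(n+1)\asymp\bar\mu(n)(1\wedge\beta_n)\asymp n^{-2}.
\]
If $\bar\mu(n)$ has a positive limit, then $\beta_n\asymp n^{-2}$. Otherwise $\bar\mu(n)\asymp n^{-1}$, and then $\beta_n\asymp n^{-1}$. Apply \eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:graded}]
By \eqref{eq:graded} and $c=\bF(mc)$, the map $u\mapsto x_u$ is increasing and bi-Lipschitz. Integrals in $u$ are therefore comparable to integrals in $x$ over its range. By Lemma \ref{lem:limit}, there is a unique $u_*\in[0,1]$ with $x_{u_*}=0$.

For large $j$ write $N=2^j$ and $\Pi_j(x)=S_{2N}(x)-S_N(x)$. By \eqref{eq:loss}, the mass lost between steps $2N$ and $4N$ is of order $1/N$. With \eqref{eq:hazard} and \eqref{eq:muS}, this gives
\begin{equation}\label{eq:dyadic}
\frac\kappa N\le\int_0^1e^{-\kappa S_{2N}(x_u)}\big(1\wedge\Pi_{j+1}(x_u)\big)\,du.
\end{equation}

\emph{Step 1: $\Pi_j(0)$ is bounded.} Let $f_j$ be the root of $\Pi_j(x)=1$. Since $\beta_n=e^{o(n)}$, we have $f_j\to0$. For $z\ge0$ we have $\Pi_j(f_j-z/N)\ge e^z$. For all $x$ we have $1\wedge\Pi_{j+1}(x)\le e^{N(f_{j+1}-x)}$. Substituting $x=f_j-z/N$ in \eqref{eq:dyadic} yields
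\[
\kappa\le e^{N(f_{j+1}-f_j)}\int_{\mathbb R}\exp\big(z-\kappa e^z1_{\{z\ge0\}}\big)\,dz.
\]
So $f_{j+1}\ge f_j-C2^{-j}$. As $f_j\to0$, summation gives $f_j\le C2^{-j}$. Hence $\Pi_j(0)\le e^{2Nf_j^+}\le C$.

\emph{Step 2: $u_*>0$.} With $x=z/N$, the types with $x_u\ge0$ contribute to \eqref{eq:dyadic} at most
\[
\frac CN\,\Pi_{j+1}(0)\int_0^\infty\exp\big(-z-\kappa e^{-2z}S_{2N}(0)\big)\,dz.
\]
If $S_\infty(0)<\infty$, then $\Pi_{j+1}(0)\to0$. If $S_\infty(0)=\infty$, then the integral tends to $0$. By Step 1, the contribution is $o(1/N)$ in both cases. So \eqref{eq:dyadic} remains true with the integral restricted to $\{x_u<0\}$. In particular $u_*>0$.

\emph{Step 3: $S_n(0)\le C\log_3n$.} For $z\ge0$ we have $S_{2N}(-z/N)\ge S_N(0)+e^z\Pi_j(0)$. Step 2 therefore gives
\[
\kappa\le e^{-\kappa S_N(0)}\int_0^\infty e^{-\kappa e^z\Pi_j(0)}\,dz\le Ce^{-\kappa S_N(0)}\log\Big(2+\frac1{\Pi_j(0)}\Big).
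\]
Together with Step 1, this shows that $\Pi_j(0)\le C\exp(-\kappa e^{\kappa S_N(0)})$. So there is $C_1$ such that, for large $j$, the inequality $S_{2^j}(0)\ge C_1\log_2j$ implies $\Pi_j(0)\le j^{-2}$. The numbers $\Pi_j(0)$ are the increments of $S_{2^j}(0)$, and they are bounded. Hence $S_{2^j}(0)\le C_1\log_2j+C$, which proves the claim.

\emph{Step 4: $\beta_n=n^{-1+o(1)}$.} Since $u_*>0$, the types with $-1/n\le x_u\le0$ have measure at least $\kappa/n$. For them $S_n(x_u)\le eS_n(0)$. By \eqref{eq:loss}, \eqref{eq:muS} and Step 3,
\[
1\wedge\beta_n\le Cn^{-1}e^{CS_n(0)}=n^{-1+o(1)}.
\]

For the lower bound, recall that $m_u=0$ when $x_u<0$. Hence $\int_{\{x_u<0\}}\mu_u(n)\,du\le C\cE(s_n)\le C/n$. By \eqref{eq:muS}, this implies
\[
R\,e^{-CS_n(-R/n)}\le C\qquad\text{for }1\le R\le\kappa n.
\]
Choose $R=R_n=\exp(C_2(1+S_n(0)))$, with $C_2$ so large that $S_n(-R/n)\ge eS_n(0)+1$. This choice is admissible, because $R_n\le(\log_2n)^C$ by Step 3. The terms of $S_n(-R/n)$ with $i\le n/R$ sum to at most $eS_n(0)$. So the terms with $i>n/R$ sum to at least $1$, and therefore
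\[
S_n(-z/n)\ge e^{(z-R)/R}\qquad\text{for }z\ge R.
\]
Inserting this in \eqref{eq:loss} gives
\[
\frac\kappa{n^2}\le\frac{\beta_n}n\int_{\mathbb R}\exp\big(z-\kappa e^{z/R}1_{\{z\ge R\}}\big)\,dz\le\frac{\beta_n}n\,e^{CR^2}.
\]
Thus
\begin{equation}\label{eq:betalow}
\beta_n\ge\kappa n^{-1}e^{-CR_n^2}.
\end{equation}
Since $R_n^2=o(\log n)$, Step 4 is proved. The expansion in the theorem is now \eqref{eq:second} with $\zeta=1$ and error $o(\log_3(1/s))$.

\emph{Step 5: the threshold.} If $S_\infty(0)$ were finite, then $R_n$ would be bounded, and \eqref{eq:betalow} would give $S_\infty(0)=\sum\beta_n=\infty$. So $S_\infty(0)=\infty$. By \eqref{eq:muS} and monotone convergence, $m_{u_*}=0$ and $m_u\le e^{-\kappa S_\infty(x_u)}\to0$ as $u\downarrow u_*$. Theorem \ref{thm:main}(iii) covers $u\ne u_*$. Finally, $u_*<1$ because $\av m>0$.
\end{proof}

\appendix
\section{Additional Proofs}\label{app}

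\begin{proof}[Proof of Theorem \ref{thm:main}(iv)]
Recall that $Z_u(T)=-U_u(0)$. For small $s$, \eqref{eq:min} and $g_u\ge0$ give
\[
U_u(s)\wedge\Big(-\max_{[0,s]}B\Big)\le U_u(0)\le U_u(s).
\]
By Doob's inequality and the density bound for $U_u(s)$,
\[
\eps_u(s)-s/x^2\le\PP(0<Z_u(T)<x)\le\eps_u(s)+x/\sqrt s.
\]
Take $s=x^3$ on the left and $s=x$ on the right, and integrate against $\delta c$. Since $\log_2(1/s)\sim y_*w(s)$, both bounds are asymptotic to $Ky_*/(2\log_2(1/x))$. Substituting $c=\sqrt{y_*}\,\gamma$ and $K=\av{\delta m/c}$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(v)]
Suppose that an extension exists. For small $r>0$, let $f=\ell(T+r)-\ell(T)\ge0$. By \eqref{eq:s1}--\eqref{eq:s2},
\[
f_u\ge\E\big[(\bF f)_u-b_ur-(W(T+r)-W(T))-Z_u(T)\big]^+.
\]
Dropping $\bF f$ gives $f_u\ge\kappa m_u\sqrt r$. So there is $\kappa_2>0$ such that $(\bF f)_u-b_ur\ge2\kappa_2\sqrt r$ for all $u$ and all small $r$. Jensen's inequality, applied conditionally on $Z_u(T)$, now gives
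\[
f_u\ge m_u\big((\bF f)_u-b_ur\big)+\kappa_2\sqrt r\;\PP\big(0<Z_u(T)<\kappa_2\sqrt r\big).
\]
Integrate against $\delta$. The terms $\av{\delta f}$ and $\av{\delta m\,\bF f}$ are finite and equal, so they cancel. Part (iv) then gives $Cr\ge\kappa\sqrt r/\log_2(1/r)$, which fails for small $r$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{A1} R.~Atar, High-dimensional limits for reflected Brownian motion in the orthant, arXiv:2605.01958, 2026.

\bibitem{A2} R.~Atar, Mean field limits of large Jackson networks in heavy traffic, arXiv:2606.01209, 2026.

\bibitem{BHJ} G.~Baker, B.~Hambly and P.~Jettkant, Particle systems and McKean--Vlasov dynamics with singular interaction through local times, arXiv:2503.08837, 2025.

\bibitem{Bi} G.~Birkhoff, Extensions of Jentzsch's theorem, \emph{Trans. Amer. Math. Soc.} 85 (1957), 219--227.

\bibitem{BCS} K.~Burdzy, Z.-Q.~Chen and J.~Sylvester, The heat equation and reflected Brownian motion in time-dependent domains. II. Singularities of solutions, \emph{J. Funct. Anal.} 204 (2003), 1--34.

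\bibitem{CHMV} V.~Calvez, R.~J.~Hawkins, N.~Meunier and R.~Voituriez, Analysis of a nonlocal model for spontaneous cell polarization, \emph{SIAM J. Appl. Math.} 72 (2012), 594--622.

\bibitem{CPW1} L.~T.~Clarke, G.~Pang and R.~Wu, Growing open Markovian Jackson networks: Fluid limit and infinite-dimensional Skorokhod problem, arXiv:2605.16868, 2026.

\bibitem{CPW2} L.~T.~Clarke, G.~Pang and R.~Wu, An infinite-dimensional Skorokhod problem with a diagonalization approach, arXiv:2610.03541, 2026.

\bibitem{HR} J.~M.~Harrison and M.~I.~Reiman, Reflected Brownian motion on an orthant, \emph{Ann. Probab.} 9 (1981), 302--308.

\bibitem{HV} M.~A.~Herrero and J.~J.~L.~Vel\'azquez, Singularity formation in the one-dimensional supercooled Stefan problem, \emph{European J. Appl. Math.} 7 (1996), 119--150.

\bibitem{IM} K.~It\^o and H.~P.~McKean, \emph{Diffusion Processes and Their Sample Paths}, Springer, 1965.

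\end{thebibliography}

\end{document}
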